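# The price of exact unbiasedness in Riemannian and Barrier Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Manifold Hamiltonian Monte Carlo (RMHMC) and its constrained version, Barrier HMC (BHMC), are unbiased when their implicit equations are solved exactly and an involution check is passed exactly. An implementation, however, sees the metric at finitely many points. We determine what can be achieved under this restriction in dimension $d\ge2$. We prove that the BHMC iteration preserves every target if and only if its kinetic step is a volume-preserving involution almost everywhere on the set where it moves. We then prove that no affine-equivariant procedure with finitely many evaluations can produce such a step. Consequently, every deterministic finite affine-equivariant solver that moves is biased for a generic self-concordant barrier, whatever check it performs. Without equivariance the obstruction disappears. For an arbitrary metric, we construct an explicit, reversible, volume-preserving integrator with eight evaluations, which makes RMHMC exactly unbiased with no solver, check or Jacobian. Finally, we show that $\Theta(d^2)$ evaluations are necessary and sufficient for an explicit integrator to be both reversible and symplectic for all metrics.

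## 1 Introduction

Hamiltonian Monte Carlo proposes a state by integrating Hamilton's equations and accepts it with probability $1\wedge e^{-\Delta H}$. With a constant mass matrix, this rule is exact because the leapfrog scheme is reversible and preserves volume. RMHMC (Girolami & Calderhead, 2011) lets the mass matrix depend on the position. For constrained sampling, the Hessian of a self-concordant barrier is a natural choice. It gives an affine-invariant sampler, whose mixing time on polytopes does not depend on their conditioning (Kook et al., 2022, 2023).

The Hamiltonian is then non-separable, and the usual integrators become implicit. Noble, De Bortoli and Durmus (2023) observed that implicit solvers cause bias and added an involution check to their algorithm n-BHMC. Their analysis assumes that the solver is locally an exact involution. Their implementation uses finitely many fixed-point iterations and a positive tolerance. They also point to the difficulty of finding an integrator that is symplectic, reversible and cheap. This raises a basic question: can a finite computation make RMHMC exactly unbiased, and at what cost?

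We answer it in a model where the metric and its derivatives may be evaluated at adaptively chosen points, and all other computation is free. Our main result is that **a finite, reversible, volume-preserving and affine-equivariant step cannot move the position**. Any three of these four properties are compatible with a consistent integrator. The costs for an explicit reversible integrator are as follows.

| Additional requirement | Evaluations per step | Reference |
|---|---|---|
| affine-equivariant | $2$ | Lan et al. (2015) |
| volume-preserving | at most $8$ | Theorem 1 |
| symplectic | between $d(d+1)/2$ and $24d(d+1)$ | Theorems 1 and 6 |
| volume-preserving and affine-equivariant | no finite number suffices | Theorem 3 |

Section 2 describes the model. Section 3 constructs the integrators and characterizes unbiased kinetic steps. Section 4 states the impossibility theorem and the lower bounds, and Section 5 discusses earlier work.

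**Notation.** A state is written $z=(x,p)$, and $s(x,p)=(x,-p)$. For a smooth map $u$, the jet $j^ku(y)$ is the list of its partial derivatives of order at most $k$ at $y$. It belongs to a finite-dimensional space $\mathsf J$. We write $\|p\|_W^2=p^\top Wp$, and $\Phi_\#\mu$ for a pushforward. Smooth means $C^\infty$, and arithmetic is exact.

## 2 Setting and Background

Let $\mathsf M\subset\mathbb R^d$ be open, with $d\ge2$. The target is a probability measure $\pi\propto e^{-V}dx$ on $\mathsf M$, with $V\in C^2(\mathsf M)$.

### 2.1 Riemannian Hamiltonian dynamics

Let $g$ be a smooth metric on $\mathsf M$ and let $W=g^{-1}$. On $T^\star\mathsf M=\mathsf M\times\mathbb R^d$, set
$$H=U+H_2,\qquad U=V+\tfrac12\log\det g,\qquad H_2(x,p)=\tfrac12\|p\|^2_{W(x)} .$$
The measure $\bar\pi\propto e^{-H}dx\,dp$ has first marginal $\pi$. In BHMC, $\mathsf M$ is bounded and convex, and $g=D^2\phi$ for an $\alpha$-regular $\nu$-self-concordant barrier $\phi$. An integrator $G_h$ of $H_2$ is *reversible* if $G_h\circ s$ is an involution of its domain.

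### 2.2 Explicit maps and solvers

The *data* $u$ is a smooth map on $\mathsf M$. It is the metric $g$, the barrier $\phi$, or one of these paired with $V$.

**Definition.** An *explicit map with $q$ evaluations* consists of an integer $k$ and smooth maps $X_1,\dots,X_q,\mathcal F$, defined on open sets and independent of $u$. On input $(z,u)$ it computes
$$y_e=X_e(z,J_1,\dots,J_{e-1})\in\mathsf M,\quad J_e=j^ku(y_e)\quad(1\le e\le q),\qquad \Phi^u(z)=\mathcal F(z,J_1,\dots,J_q).$$
It has an *explicit inverse* on a set $\mathcal O$ of inputs if some explicit map $\Phi'$ satisfies $\Phi'^u(\Phi^u(z))=z$ on $\mathcal O$.

Matrix inversions are free in this model, as is the exact solution of equations whose coefficients are already known. Explicit involutions and explicit reversible maps have explicit inverses.

**Open sets of inputs.** We give the data the Whitney topology. A basic neighbourhood of $u_0$ consists of all $u$ with $|j^\ell u-j^\ell u_0|<\varepsilon$ pointwise, for an integer $\ell$ and a positive continuous function $\varepsilon$. Metrics form an open set. So do the smooth barriers that satisfy the self-concordance and regularity inequalities strictly. If a smooth barrier $\phi$ satisfies these inequalities, then $c\phi$ satisfies them strictly for every $c>1$, after $\nu$ and $\alpha$ are increased.

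**Affine equivariance.** An invertible affine map $Ax=Lx+b$ acts on states by $A\cdot(x,p)=(Ax,L^{-\top}p)$, and on data by pushforward. Thus $j^k(A\cdot u)(Ay)=L\cdot j^ku(y)$ for a linear action of $L$ on $\mathsf J$. An explicit map is *affine-equivariant* if, for all $A$ in a neighbourhood of the identity,
$$\Phi^{A\cdot u}(A\cdot z)=A\cdot\Phi^u(z)$$
whenever both sides are defined. Only the output is constrained.

**Solvers.** A *solver* is a deterministic program that performs smooth operations, evaluations of $j^ku$, sign tests and tests of membership in $\mathsf M$. It halts on every input and either returns a state or fails. It has countably many execution paths, and each successful path is an explicit map. We call the solver affine-equivariant if these maps are.

Examples are the fixed-point and Newton solvers for the Störmer–Verlet and implicit midpoint schemes, initialized at the current state. They may use a stopping rule, and an involution check with any tolerance.

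## 3 The explicit RMHMC algorithm

### 3.1 Hamiltonian integrators

**Theorem 1.** *There are two second-order integrators of $H_2$, given by rational formulas in the state and in values of $(g,Dg)$, which are reversible for every smooth metric and every step-size $h$.*

*(a) The first preserves volume and uses $8$ evaluations.*

*(b) The second is symplectic and uses at most $24d(d+1)$ evaluations.*

*Each is defined whenever its evaluation points lie in $\mathsf M$, hence everywhere if $\mathsf M=\mathbb R^d$. Order $2r$ is attained with at most $3^{r-1}$ times as many evaluations.*

We prove this by splitting. Each building block $E_t$ below is defined when its initial and final positions lie in $\mathsf M$, and it is a partial bijection with inverse $E_{-t}$. If a composition $G$ of such maps satisfies $sGs=G^{-1}$, then $Gs$ equals its own inverse, so $G$ is reversible.

**Volume-preserving integrator.** Write $W=T+T^\top+\Delta_1+\Delta_2$. Here $T$ is strictly lower triangular, $\Delta_1=\operatorname{diag}(W_{11},0,\dots,0)$, and $\Delta_2$ is the rest of the diagonal. Let $C$ be the permutation matrix of a $d$-cycle. Then $W$ is the sum of
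$$M_1=T+I,\qquad M_2=T^\top-I,\qquad M_3=\Delta_1+C,\qquad M_4=\Delta_2-C .$$
For diagonal $\Delta$ we have $\det(\Delta\pm C)=\det\Delta+\det(\pm C)$. Hence each $M_i$ has constant determinant $\pm1$. The drift
$$(x,p)\mapsto\big(x_t,\;M_i(x_t)^{-1}M_i(x)p\big),\qquad x_t=x+tM_i(x)p, \tag{1}$$
is free flight in the variables $(x,M_i(x)p)$, so it preserves volume.

Subtract the vector fields of the four drifts from the Hamiltonian field of $H_2$. Since $\sum_iM_i=W$, the remainder is $(0,Q_x(p))$. The field $Q_x$ is homogeneous quadratic and divergence-free in $p$, and its coefficients are determined by $g(x)$ and $Dg(x)$.

Such fields are spanned by the shears $(a\cdot p)^2b$ with $a\cdot b=0$. Indeed, polarization gives the monomials $p_jp_le_i$ with $i\notin\{j,l\}$, and for $i\ne j$,
$$p_j^2e_j-2p_ip_je_i=\tfrac12(p_i+p_j)^2(e_j-e_i)+\tfrac12(p_j-p_i)^2(e_j+e_i)-p_i^2e_j .$$
Modulo these fields, every homogeneous quadratic field equals some $\sum_jc_jp_j^2e_j$, which is divergence-free only if it vanishes. Fix a basis of shears and write $Q_x=\sum_n\lambda_n(x)(a_n\cdot p)^2b_n$. The $n$-th term has the volume-preserving flow
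$$(x,p)\mapsto\big(x,\;p+t\lambda_n(x)(a_n\cdot p)^2b_n\big). \tag{2}$$

Let $G_h$ be the Strang composition of the flows (2) and (1), with the drifts innermost. Each flow satisfies $sE_ts=E_{-t}$ and the composition is palindromic. So $G_h$ is reversible and of order two. It contains seven drifts and therefore visits eight positions. This proves (a).

**Symplectic integrator.** Fix $v\in\mathbb R^d\setminus\{0\}$. Write $P=v\cdot p$, $f'=v\cdot\nabla f$ and $[f]_m=(P+f')^m$. The symplectic change of variables $p\mapsto p+\nabla f(x)$ turns $[f]_m$ into $P^m$. The flow of $[f]_m$ is therefore
$$x_t=x+tm\,(P+f'(x))^{m-1}v,\qquad p_t=p+\nabla f(x)-\nabla f(x_t). \tag{3}$$
Expanding the powers gives
$$\begin{aligned}
\mathcal C(f)&:=8\big([f]_3-[-f]_3\big)-\big([2f]_3-[-2f]_3\big)=36P^2f',\\
\mathcal Q(f)&:=16\big([f]_4+[-f]_4\big)-\big([2f]_4+[-2f]_4\big)=30P^4+144P^2f'^2 .
\end{aligned}$$
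Let $\ell$ be a linear function with $\ell'=1$. Every function $a(x)$ satisfies $a=(\ell a)'-\ell a'$, whence
$$a(x)P^2=\frac{\mathcal C(\ell a)}{36}-\frac{\mathcal Q(a+\ell^2/2)-\mathcal Q(a-\ell^2/2)}{576}. \tag{4}$$
Moreover,
$$p^\top Wp=\sum_i\Big(W_{ii}-\sum_{j\ne i}W_{ij}\Big)p_i^2+\sum_{i<j}W_{ij}(p_i+p_j)^2 .$$
Applying (4) to each term writes $H_2$ as a linear combination, with constant coefficients, of $6d(d+1)$ Hamiltonians whose flows are given by (3).

Let $\Psi_h$ be their Strang composition, which has $12d(d+1)-1$ factors, and set
$$G_h=s\circ\Psi_{h/2}^{-1}\circ s\circ\Psi_{h/2}. \tag{5}$$
This map is symplectic and satisfies $sG_hs=G_h^{-1}$. It has at least the order of $\Psi_h$, because conjugation by $s$ inverts the exact flow. Consecutive factors share an evaluation point, which proves (b).

For higher orders, apply the triple jump of Yoshida (1990) to $G_h$ in (a) and to $\Psi_h$ in (b). This palindromic composition of three steps raises the order of a symmetric method by two. $\square$

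### 3.2 Steps of the algorithm

Fix $h>0$ and $\beta\in(0,1]$. The map $\kappa(x,p)=(x,-p+\frac h2\nabla U(x))$ is a volume-preserving involution. A *kinetic step* is any Borel map $\Phi:\mathsf D\to T^\star\mathsf M$ on a Borel set $\mathsf D\subset T^\star\mathsf M$, where $\Phi$ and $\mathsf D$ do not depend on $V$.

> **Algorithm 1** (one iteration from $z=(x,p)$).
>
> 1. Replace $p$ by $\sqrt{1-\beta}\,p+\sqrt\beta\,\xi$, where $\xi\sim\mathrm N(0,g(x))$.
> 2. Set $z'=\kappa\Phi\kappa(z)$ if $\kappa(z)\in\mathsf D$, and $z'=z$ otherwise.
> 3. Replace $z$ by $z'$ with probability $1\wedge e^{H(z)-H(z')}$.
> 4. Replace $z$ by $s(z)$.
> 5. Repeat Step 1 with new noise.

This is n-BHMC when $\Phi$ is a Störmer–Verlet solver composed with $s$, and $\mathsf D$ is the set where the involution check succeeds. *Explicit RMHMC* takes $\Phi=G_h\circ s$ with either integrator of Theorem 1. Step 2 is then a volume-preserving involution, so Step 3 preserves $\bar\pi$ (Tierney, 1998). The other steps also preserve $\bar\pi$. Explicit RMHMC is thus exact for every metric, target and step-size.

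### 3.3 About the necessity of an exact involution

Call $\Phi$ *unbiased* if, for every target, one iteration started from $\bar\pi$ produces a position with law $\pi$. This asks for less than detailed balance, and for less than invariance of $\bar\pi$. Let $\mathsf D_*\subset\mathsf D$ be the set where $\Phi$ changes the position.

**Theorem 2.** *A kinetic step $\Phi$ is unbiased if and only if both of the following hold.*

*(a) For almost every $z\in\mathsf D_*$, we have $\Phi(z)\in\mathsf D_*$ and $\Phi(\Phi(z))=z$.*

*(b) $\Phi$ preserves the Lebesgue measure restricted to $\mathsf D_*$.*

The proof is in Appendix A. It uses no regularity of $\Phi$, and no relation between $\Phi$ and the Hamiltonian flow.

## 4 Theoretical results

### 4.1 Affine equivariance forces bias

**Theorem 3.** *Let $\Phi$ be an affine-equivariant explicit map. Suppose that, on an open set $\mathcal O$ of inputs, $\Phi$ has an explicit inverse and $|\det D\Phi^u(z)|=1$. Then $\Phi^u(z)$ and $z$ have the same position for all $(z,u)\in\mathcal O$.*

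The numbers of evaluations and of derivatives are arbitrary. Since the data may include $V$, the theorem also covers whole trajectories and schemes that do not split $H$.

The proof is in Appendix C and proceeds as follows. The forward and backward computations depend on the data at the same points. We find two of these points whose difference $w$ can be computed forwards and backwards from disjoint sets of evaluations. Volume preservation then forces $|\det\partial w/\partial p|$ to be a function of $w$ alone. Equivariance forbids this, because a linear map can fix $w$ and change volumes.

**Corollary 4.** *Let $\mathcal U$ be an open set of barriers or of metrics, and let the kinetic step be computed by an affine-equivariant solver. Suppose that for each $u\in\mathcal U$ there is a state $z$ such that the solver returns a new position on all inputs near $(z,u)$. Then, for every $u$ in an open dense subset of $\mathcal U$, the kinetic step is biased. In particular, there is a target for which $\bar\pi$ is not invariant under Algorithm 1.*

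The hypothesis holds for n-BHMC with any fixed number of fixed-point iterations and any positive tolerance: take $p$ small and nonzero. It also holds when the check is omitted. The reversibility proof of Noble et al. (2023) relies on an exact volume-preserving local involution. By Theorem 3, a finite equivariant solver cannot supply one on an open set of inputs where it moves.

**No hypothesis can be removed.** Theorem 1 shows that equivariance is needed in Theorem 3. The Lagrangian integrator of Lan et al. (2015), written in momentum variables, has every property except volume preservation. The next result treats the two remaining hypotheses.

**Proposition 5.** *Let $\phi$ be a smooth self-concordant barrier on a bounded convex set $\mathsf M$. For $t\neq0$, define*
$$\mathcal B_t(x,p)=\Big(y,\ \frac{\nabla\phi(y)-\nabla\phi(x)}{t}\Big)\quad\text{whenever } y=x+tW(x)p\in\mathsf M .$$
*Then $\mathcal B_t$ is an explicit, affine-equivariant, symplectic integrator of $H_2$. Formula (5) with $\Psi=\mathcal B$ gives a second-order integrator that is affine-equivariant, symplectic and reversible for every $h>0$. It is explicit except for one evaluation of $(\nabla\phi)^{-1}$.*

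*Proof.* Write $\mathcal B_t(x,p)=(y,p')$. Then
$$p'\cdot dy-p\cdot dx=t^{-1}d\big[\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x)\big],$$
so $\mathcal B_t$ is symplectic. It is consistent because $p'=p+\frac t2D^3\phi[Wp,Wp]+O(t^2)$. Equivariance is immediate from the formula.

The map $\nabla\phi:\mathsf M\to\mathbb R^d$ is a diffeomorphism. Hence $\mathcal B_t$ is a bijection onto $T^\star\mathsf M$, with inverse given by $x=(\nabla\phi)^{-1}(\nabla\phi(y)-tp')$ and $p=g(x)(y-x)/t$. Finally, $s\mathcal B_ts=\mathcal B_{-t}$. So (5) composes $\mathcal B_{h/2}$ with its adjoint and has order two. $\square$

One exact convex minimization per step therefore gives an affine-invariant BHMC that is unbiased at every step-size without an involution check.

### 4.2 The cost of symplecticity

Consider explicit maps $(G_h)_{0<h<h_0}$ with common parameters $q$ and $k$, all defined on a nonempty open set $\mathcal O$. We call them *consistent* if the following holds for every compactly supported smooth perturbation $B$ of the data. As $h\to0$, each derivative in $(z,t)$ of $(G_h^{u+tB}(z)-z)/h$ at $t=0$ converges, locally uniformly on $\mathcal O$, to the corresponding derivative of the Hamiltonian field of $H_2$. Every method of order at least one whose formulas are smooth up to $h=0$ has this property.

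**Theorem 6.** *Suppose that $(G_h)$ is consistent, and that each $G_h$ is symplectic and has an explicit inverse on $\mathcal O$.*

*(a) If the data is the metric $g$, then $q\ge d(d+1)/2$.*

*(b) If the data is a barrier $\phi$, and the formulas are defined and jointly smooth up to $h=0$, then $q\ge(d+1)/2$.*

No equivariance is assumed here. With Theorem 1, part (a) shows that reversible symplectic integration of a general metric costs $\Theta(d^2)$ evaluations, however many derivatives each evaluation returns. The reason is that each evaluation point contributes at most one free function of $d$ variables, whereas a metric contains $d(d+1)/2$ of them. The proof is in Appendix D.

## 5 Related work

**Enforcing reversibility.** Involution checks were developed by Zappa et al. (2018) and Lelièvre et al. (2019) for submanifolds, by Noble et al. (2023) for barriers, and by Lelièvre et al. (2023) for general Hamiltonians. The sufficiency in Theorem 2 is classical (Tierney, 1998; Glatt-Holtz et al., 2020), and our contribution is the converse. Brofos & Lederman (2021) and Gajdoš et al. (2026) study the defects caused by truncating particular implicit schemes. Theorem 3 concerns all finite equivariant procedures.

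**Explicit integrators.** Explicit symplectic splittings are known for special non-separable Hamiltonians (Chin, 2009). The schemes of Tao (2016) and Cobb et al. (2019) are symplectic on a doubled phase space. Jayawardana & Ohsawa (2023) return to the original space by an implicit projection, and Mei et al. (2025) propose explicit projections. By Theorem 6, no scheme with a dimension-free number of evaluations is both reversible and symplectic on the original space for all metrics.

The closest sampler is that of Lan et al. (2015). It is explicit and exact, but gives up volume preservation and puts determinants in the filter. Theorem 3 shows that an explicit reversible equivariant step has to give up volume preservation.

**Impossibility theorems.** Ge & Marsden (1988) and Tupper (2006) obstruct the conservation of energy together with symplecticity or volume. Our model is close to Tupper's "computationally reasonable" integrators. For general divergence-free fields, volume preservation is impossible for nontrivial B-series methods (Chartier & Murua, 2007; Iserles et al., 2007) and for aromatic Runge–Kutta methods (Laurent et al., 2023). Those results do not cover our setting, where equivariant volume-preserving methods exist by Proposition 5.

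**Borrowed tools.** The decomposition of polynomial divergence-free fields into shears goes back to Andersén (1990). The product rule behind (4) is a standard device in the study of the density property (Kaliman & Kutzschebauch, 2008). Leok & Zhang (2017) interpret divergences as discrete Lagrangians, which is the idea behind $\mathcal B_t$. Counting jets, as in Appendix D, is the classical way to rule out superpositions of smooth functions.

## 6 Discussion

With a deterministic finite kinetic step and the usual filter, affine invariance and exactness are incompatible. Exactness alone costs a constant number of evaluations, and adding symplecticity raises the cost to $\Theta(d^2)$.

These results concern exactness and evaluation counts. The integrators of Theorem 1 depend on the coordinates and may need small steps near the boundary. We give no mixing bound or experiments for them. Corollary 4 does not quantify the bias, which an accurate solver can make very small, and the target it provides need not be log-concave. Randomized solvers, enlarged state spaces and access to the barrier other than through its derivatives lie outside the model. For Hessian metrics, the gap between Theorem 6(b) and Theorem 1(b) remains open.

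## Organisation of the supplementary

Appendix A proves Theorem 2. Appendix B describes the structure of explicit maps with an explicit inverse. This structure is used in Appendix C for the impossibility results and in Appendix D for the lower bounds.

## A Proof of Theorem 2

Let $\Lambda=(\mathrm{Id},\Phi)_\#\mathrm{Leb}|_{\mathsf D_*}$. This is a measure on pairs $z=(x,p)$, $z'=(x',p')$, carried by $\{x\ne x'\}$. Let $\Lambda^\top$ be its image under the exchange of $z$ and $z'$.

Conditions (a) and (b) together are equivalent to $\Lambda=\Lambda^\top$. Indeed, they give
$$\Lambda^\top=(\Phi,\Phi\circ\Phi)_\#\mathrm{Leb}|_{\mathsf D_*}=\Lambda .$$
Conversely, if $\Lambda=\Lambda^\top$, equality of the first marginals gives (b). Condition (a) follows because $\Lambda^\top$ is carried by $\{z'\in\mathsf D_*,\ z=\Phi(z')\}$.

Step 1 of Algorithm 1 preserves $\bar\pi$. After the change of variables $\kappa$, unbiasedness states that
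$$\int[f(x')-f(x)]\,\min\{E(z),E(z')\}\,d\Lambda=0\quad\text{for all bounded Borel }f, \tag{6}$$
whenever $E$ is one of the functions
$$E_U(z)=\exp\Big(-U(x)-\tfrac12\big\|p-\tfrac h2\nabla U(x)\big\|_{W(x)}^2\Big),\qquad U\in C^2(\mathsf M),\quad \int e^{-U}\sqrt{\det g}<\infty .$$
The integrand is antisymmetric, so $\Lambda=\Lambda^\top$ implies (6). We now prove the converse.

*Step 1: passage to limits.* Suppose that nonnegative functions $E_n$ satisfy (6), that $E_n\to E$ in $L^1(\mathrm{Leb})$, and that $E_n(z')\to E(z')$ holds $\Lambda$-almost everywhere. Then $E$ satisfies (6). To see this, replace $E_n(z)$ by $E(z)$, at a cost of at most $2\|f\|_\infty\|E_n-E\|_1$. Then use dominated convergence with majorant $2\|f\|_\infty E(z)$.

*Step 2: separating $U$ from its gradient.* We claim that (6) holds for
$$E(z)=\rho(x)\exp\big(-\tfrac12\|p-b(x)\|^2_{W(x)}\big), \tag{7}$$
where $\rho\ge0$ is smooth with compact support and $b$ is any smooth field.

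Choose a probability measure $\mu$ on $\mathbb R$ that dominates Lebesgue measure and the images of $\Lambda$ under the coordinates $x'_1,\dots,x'_d$. This is possible because $\Lambda$ is $\sigma$-finite. Let $\tau_n$ be smooth and $1$-periodic, with $|\tau_n|\le1$ and with $\tau_n'=1$ outside a proportion $2^{-n}$ of each period. By averaging over shifts, choose $\theta_n$ so that $\sigma_n(t)=\tau_n(nt+\theta_n)/n$ satisfies $\mu\{\sigma_n'\ne1\}\le2^{-n}$. Then $\sigma_n\to0$ uniformly, and $\sigma_n'\to1$ holds $\mu$-almost everywhere by the Borel–Cantelli lemma.

Fix a smooth $\rho_0>0$ with $\int\rho_0\sqrt{\det g}<\infty$, and a compactly supported smooth cutoff $\chi$ equal to $1$ on $\operatorname{supp}\rho$. For $\varepsilon>0$, set
$$U^\varepsilon=-\log(\rho+\varepsilon\rho_0),\qquad c=\chi\,\big(\tfrac2hb-\nabla U^\varepsilon\big),\qquad U_n=U^\varepsilon+\sum_{l=1}^dc_l(x)\sigma_n(x_l).$$
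Then $U_n\to U^\varepsilon$ uniformly. Also $\frac h2\nabla U_n\to b_\varepsilon:=\frac h2(\nabla U^\varepsilon+c)$, at Lebesgue-almost every point and at $\Lambda$-almost every $x'$.

By Scheffé's lemma and Step 1, (6) holds for $(\rho+\varepsilon\rho_0)\exp(-\frac12\|p-b_\varepsilon\|_W^2)$. Since $b_\varepsilon=b$ on $\operatorname{supp}\rho$, this function converges to (7) everywhere and in $L^1$ as $\varepsilon\to0$. Step 1 proves the claim.

*Step 3: identifying $\Lambda$.* Take nonnegative $\psi_1,\psi_2\in C_c^\infty(\mathsf M)$ with disjoint supports, and $a_1,a_2\in\mathbb R^d$. Put
$$E_i(z)=\psi_i(x)^2\exp\big(-\tfrac12\|p\|^2_{W(x)}+2a_i\cdot p\big).$$
For $t>0$, the function $tE_1+E_2$ has the form (7), with $b=2ga_i$ on $\operatorname{supp}\psi_i$. Taking $f=\mathbf 1_{\operatorname{supp}\psi_1}$ in (6) gives
$$\int\min\{tE_1(z),E_2(z')\}\,d\Lambda=\int\min\{tE_1(z),E_2(z')\}\,d\Lambda^\top .$$
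Integrate against $t^{-3/2}dt$, using $\int_0^\infty\min\{tA,B\}\,t^{-3/2}dt=4\sqrt{AB}$. Set $\gamma(z)=\exp(-\frac14\|p\|^2_{W(x)})$. We find that $\Lambda$ and $\Lambda^\top$ give the same integral to
$$\psi_1(x)\psi_2(x')\,\gamma(z)\gamma(z')\,e^{a_1\cdot p+a_2\cdot p'} .$$
This integral is finite, since the factor depending on $z$ is Lebesgue integrable and the other factor is bounded. By uniqueness of Laplace transforms, the exponential may be replaced by any bounded Borel function of $(p,p')$. Varying $\psi_1$ and $\psi_2$ gives $\Lambda=\Lambda^\top$ on $\{x\ne x'\}$, which carries both measures. $\square$

## B Explicit maps with an explicit inverse

Write $\delta\Phi^u[B]=\partial_t\Phi^{u+tB}|_{t=0}$. By the chain rule,
$$\delta\Phi^u[B](z)=\sum_{e=1}^qc_e(z,u)\,j^kB(y_e), \tag{8}$$
where the matrices $c_e$ and their $z$-derivatives depend continuously on the input.

A computation ignores the data away from its evaluation points. Below, an input is therefore called *close* to $(z_0,u_0)$ if $z$ is close to $z_0$ and $u$ is $C^\infty$-close to $u_0$ on a fixed compact neighbourhood of those points. Multiplying $u-u_0$ by a cutoff turns such an input into a Whitney-close one with the same computation.

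**Lemma 7.** *Let $\Phi$ be an explicit map with $q$ evaluations that has an explicit inverse on a nonempty open set $\mathcal O$. There exist*

- *an input $(z_0,u_0)\in\mathcal O$ and disjoint closed balls $N_1,\dots,N_r\subset\mathsf M$, with $r\le q$,*
- *a total order $\prec$ on $\{1,\dots,r\}$,*
- *locally defined smooth maps $Y_i(z,J)$, $F(z,J)$, $Y_i'(z',J)$, $F'(z',J)$, where $J\in\mathsf J^r$,*

*with the following properties.*

*(a) $Y_i$ depends on $J$ only through $(J_l)_{l<i}$, and $Y_i'$ only through $(J_l)_{l\prec i}$.*

*(b) For inputs close to $(z_0,u_0)$, the recursion $J_i=j^ku(Y_i(z,J))$ gives $Y_i(z,J)\in\operatorname{int}N_i$ and $\Phi^u(z)=F(z,J)$. Every pair $(z,J)$ near the one produced by $(z_0,u_0)$ arises in this way from an input in $\mathcal O$.*

*(c) $F'(F(z,J),J)=z$ and $Y_i'(F(z,J),J)=Y_i(z,J)$.*

*(d) For inputs close to $(z_0,u_0)$, the support of the distribution $B\mapsto\delta\Phi^u[B](z)$ is exactly $\{Y_1(z,J),\dots,Y_r(z,J)\}$.*

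*Proof.* List the points evaluated by $\Phi$ from $z$ and by $\Phi'$ from $z'=\Phi^u(z)$. Choose an input in $\mathcal O$ that maximizes the number of distinct points in this list. Nearby, distinct points stay distinct. By maximality, equal points stay equal. Surround the distinct points by disjoint balls $N_i$, and attach one variable $J_i$ to each.

Number the balls in order of first visit when we start from $z$ and run $\Phi$, then $\Phi'$. The formulas for these first visits define $Y_i$, and the output of $\Phi$ defines $F$. Starting from $z'$ and running $\Phi'$, then $\Phi$, defines $\prec$, $Y_i'$ and $F'$ in the same way. This gives (a) and the first part of (b).

Now let $(z,J)$ be a nearby pair, and put $y_i=Y_i(z,J)$. Add to $u_0$ a cutoff polynomial in each $N_i$, so that the resulting $u$ has jet $J_i$ at $y_i$. The perturbation tends to zero as $(z,J)$ approaches the base pair. By induction on $i$, the computation on $(z,u)$ visits $y_i$ and receives $J_i$. This completes (b). The identities in (c) hold for actual computations, so they hold for all nearby $(z,J)$.

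It remains to arrange (d). Group the terms of (8) by ball, obtaining a continuous coefficient $\bar c_i$ for each. Treat the indices in turn. If $\bar c_i$ is nonzero somewhere in the current open set of inputs, restrict to the subset where it is nonzero. Otherwise, call $i$ idle. Move the base input into the final open set.

On a convex neighbourhood of this input, $\Phi^u$ does not depend on the data in the idle balls, since the corresponding derivatives vanish. Resetting $u$ to $u_0$ on those balls thus changes neither $\Phi^u$ nor $\delta\Phi^u$. Eliminate each idle variable by substituting $J_i=j^ku_0(Y_i)$ in the forward formulas and $J_i=j^ku_0(Y'_i)$ in the backward formulas, following the respective orders.

Properties (a)–(c) persist, because the new formulas describe actual computations with data equal to $u_0$ on the idle balls. Property (d) now holds. Each remaining ball is visited by $\Phi$, so $r\le q$. $\square$

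By (c), the map $\widehat F(z,J)=(F(z,J),J)$ is a local diffeomorphism. The next lemma says that the Jacobian determinant of $\Phi^u$ can be computed as if the evaluations were constants.

**Lemma 8.** *In the setting of Lemma 7, $\det D\Phi^u(z)=\det\partial_zF(z,J)$.*

*Proof.* Fix $u$ and define
$$\Theta(z,J)=\Big(z,\big(J_i-j^ku(Y_i(z,J))\big)_i\Big),\qquad\Theta'(z',J)=\Big(z',\big(J_i-j^ku(Y'_i(z',J))\big)_i\Big).$$
By (a), both Jacobians are block triangular, in the respective orders, with identity blocks on the diagonal. Both determinants equal $1$. By (c), the map $\Theta'\circ\widehat F\circ\Theta^{-1}$ leaves its second argument unchanged. By (b), it sends $(z,0)$ to $(\Phi^u(z),0)$. Taking determinants at $(z,0)$ proves the claim. $\square$

**Lemma 9.** *In the setting of Lemma 7, fix $u=u_0$ and let $y_i(z)$ be the points given by the recursion in (b). Let $\chi_i$ be a cutoff supported in $N_i$ and equal to $1$ near $y_i(z_0)$. Set $\mathcal Y_i[B]=(D\Phi^u)^{-1}\delta\Phi^u[\chi_iB]$. Then, near $z_0$,*
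$$(D\Phi^u)^{-1}\delta\Phi^u[B]=\sum_{i=1}^r\mathcal Y_i[B],\qquad Dy_i\,\mathcal Y_i[B]=0 .$$
*If $\Phi$ is symplectic on $\mathcal O$, each $\mathcal Y_i[B]$ is locally a Hamiltonian vector field.*

*Proof.* The first identity follows from (d). Define $y_i'(z')$ by the backward recursion $J_l=j^ku(Y_l'(z',J))$. By (a), neither $y_i$ nor $y_i'$ changes when the data is perturbed inside $N_i$. By (c), we thus have $y_i'\circ\Phi^{u+t\chi_iB}=y_i$ for all small $t$. Differentiating in $t$ gives $Dy_i'\,\delta\Phi^u[\chi_iB]=0$, and differentiating in $z$ gives $Dy_i'\,D\Phi^u=Dy_i$. These prove the second identity. Finally, $\mathcal Y_i[B]$ is the derivative at $t=0$ of the symplectic maps $(\Phi^u)^{-1}\circ\Phi^{u+t\chi_iB}$. $\square$

## C Proofs of Section 4.1

### C.1 Proof of Theorem 3

Write $\Phi^u(z)=(x',p')$, and suppose that $x'\ne x$ at some input. Shrink $\mathcal O$ so that this holds throughout, and apply Lemma 7.

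*Step 1: equivariance of the formulas.* Differentiate the equivariance identity with respect to $u$. This shows that $A$ maps the support of $\delta\Phi^u[\cdot](z)$ onto the support of $\delta\Phi^{A\cdot u}[\cdot](A\cdot z)$. For $A$ near the identity, Lemma 7(b,d) gives
$$Y_i(A\cdot z,L\cdot J)=AY_i(z,J),\qquad F(A\cdot z,L\cdot J)=A\cdot F(z,J).$$
By Lemma 7(c), the same identities hold for $Y'_i$ and $F'$.

Translations show that $Y_i-x$, $x'-x$ and $p'$ are functions of $(p,J)$ only. Similarly, $Y_i'-x'$ is a function of $(p',J)$ only. The matrix $\partial_zF$ is therefore block triangular, and Lemma 8 gives
$$|\det\partial_pp'(p,J)|=1 . \tag{9}$$

For a $d\times d$ matrix $E$, let $\xi_E$ be the vector field on $(p,J)$ generated by $L=e^{tE}$. Its $p$-component is $-E^\top p$. Any difference $w$ of two of the points $x,x',Y_i$ satisfies
$$\xi_Ew=Ew . \tag{10}$$

*Step 2: the first evaluation is at the current position.* A function $w$ of $p$ alone that satisfies (10) must vanish. Indeed, since $d\ge2$, there is $e\ne0$ with $e\cdot p=0$. For $E=e\ell^\top$ we have $E^\top p=0$. Hence $(\ell\cdot w)e=0$ for every $\ell\in\mathbb R^d$.

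If $r=0$, this gives $x'=x$, so $r\ge1$. The same fact gives $Y_1=x$. Applied to the backward formulas, it gives $Y_{i_0}=x'$, where $i_0$ is the first index for $\prec$. In particular, $i_0\ne1$.

*Step 3: a vector computed from two disjoint sets of evaluations.* The set $\mathsf B=\{l:l\prec1\}$ contains $i_0$ and does not contain $1$. Let $i$ be its smallest element in the usual order, and put $\mathsf A=\{1,\dots,i-1\}$. Then $\mathsf A\cap\mathsf B=\emptyset$. The vector $w=Y_i-Y_1$ is nonzero. By Lemma 7(a,c), it can be written in two ways:
$$w=a(p,J_{\mathsf A})=b\big(p'(p,J),J_{\mathsf B}\big). \tag{11}$$

Since $\mathsf A$ and $\mathsf B$ are disjoint, every partial derivative of $a$ takes values in the range of $\partial_{p'}b$. By (10), this range contains $Ew$ for all $E$, so it equals $\mathbb R^d$. Thus $\partial_{p'}b$ is invertible. Equations (9) and (11) now give
$$\Delta:=|\det\partial_pa|=|\det\partial_{p'}b|>0 .$$

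Use $(w,J)$ as local coordinates. By the implicit function theorem, $p$ is a function of $(w,J_{\mathsf A})$, and $p'$ is a function of $(w,J_{\mathsf B})$. So $\Delta$ is both a function of $(w,J_{\mathsf A})$ and a function of $(w,J_{\mathsf B})$. It is therefore a function of $w$ alone.

*Step 4: conclusion.* Differentiating $\xi_Ea=Ea$ in $p$ gives
$$\xi_E(\partial_pa)=E\,\partial_pa+\partial_pa\,E^\top,\qquad\text{hence}\qquad\xi_E\log\Delta=2\operatorname{tr}E .$$
At a fixed point, take for $E$ the orthogonal projection onto $w^\perp$. There $\xi_Ew=0$, so $\xi_E\log\Delta=0$ by Step 3. But $\operatorname{tr}E=d-1>0$, a contradiction. $\square$

### C.2 Proof of Corollary 4

The Whitney topology is Baire (Golubitsky & Guillemin, 1973, Chapter II). The product of a Baire space with a second countable Baire space is Baire (Oxtoby, 1961). The space of inputs is therefore Baire.

Let $\mathcal U'\subset\mathcal U$ be open and nonempty. Choose a nonempty open set $\mathcal O\subset T^\star\mathsf M\times\mathcal U'$ on which the solver moves. Run the solver twice in succession. The inputs that follow a given pair of paths form a locally closed set, and there are countably many pairs. A locally closed set with empty interior is nowhere dense. We may thus shrink $\mathcal O$ so that both paths are constant.

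Consider three properties: the second run succeeds, it returns $z$, and $|\det D\Phi^u(z)|=1$. By Theorem 3, they cannot all hold throughout $\mathcal O$. By continuity, one of them fails on a nonempty open set $\mathcal O'\subset\mathcal O$.

Let $u$ lie in the projection of $\mathcal O'$, which is a nonempty open subset of $\mathcal U'$. The failure occurs on a nonempty open subset of $\mathsf D_*$. If $\Phi^u$ were unbiased, Theorem 2(a) and continuity would give the first two properties on this subset. Theorem 2(b) and the change of variables formula would give the third. Hence $\Phi^u$ is biased. Since $\mathcal U'$ was arbitrary, the corollary follows. $\square$

## D Proof of Theorem 6

Put $n=d(d+1)/2$. Let $\dot W[B]$ be the first variation of $W$. It equals $-WBW$ in case (a), and $-W(D^2B)W$ in case (b). By consistency, $h^{-1}\delta G_h^u[B]$ converges, with its $z$-derivatives, to a vector field whose position component is $\dot W[B](x)p$.

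### D.1 General metrics

Fix an input in $\mathcal O$ with position $x_0$, and an integer $m\ge2$ so large that
$$\dim\mathsf J\cdot\binom{m+d-1}{d-1}\le\binom{m+d}{d}. \tag{12}$$
Choose $n\binom{m-2+d}{d}$ compactly supported perturbations $B$ whose $(m-2)$-jets at $x_0$ are linearly independent. The $(m-1)$-jet of $\dot W[B](x)p$ determines the $(m-2)$-jet of $B$. So, for a sufficiently small $h$ and all inputs in a neighbourhood, the $(m-1)$-jets of the corresponding fields $\delta G_h^u[B]$ are linearly independent. Multiplication by $(DG_h^u)^{-1}$ preserves this independence.

Apply Lemmas 7 and 9 to $G_h$ on this neighbourhood. Move $z$ slightly so that each $y_i$ has locally constant rank. We claim that, as $B$ varies, the $(m-1)$-jets of $\mathcal Y_i[B]$ at $z$ span a space of dimension at most $\binom{m+d}{d}$.

Suppose first that $y_i$ has rank $d$. Let $K$ be a local Hamiltonian of $\mathcal Y_i[B]$. The identity $Dy_i\,\mathcal Y_i[B]=0$ consists of $d$ independent linear equations for $\nabla K$. In suitable linear coordinates $(\zeta,\omega)\in\mathbb R^d\times\mathbb R^d$, they read $\partial_\omega K=R(\zeta,\omega)\partial_\zeta K$, with $R$ independent of $B$. By induction on the number of $\omega$-derivatives, the $m$-jet of $K$ is determined by its pure $\zeta$-derivatives of order at most $m$. There are $\binom{m+d}{d}$ of these.

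Suppose instead that $y_i$ has rank less than $d$. Its local image is a submanifold of dimension at most $d-1$. By (8), $\mathcal Y_i[B]$ is a fixed smooth matrix applied to $j^kB\circ y_i$. Its $(m-1)$-jet is thus determined linearly by the $m$-jet of the restriction of $j^kB$ to that submanifold. Inequality (12) proves the claim in this case too.

Summing over $i$ gives
$$n\binom{m-2+d}{d}\le q\binom{m+d}{d}.$$
Letting $m\to\infty$ yields $q\ge n$. $\square$

### D.2 Barriers

At $h=0$, choose an input that maximizes the number of distinct points among $x$ and the $q$ evaluation points. Let $x_0$ be its position. The pattern of coincidences at $h=0$ is constant near this input. Let $N$ be a small closed ball around $x_0$ that contains none of the other points.

For small $h$ and nearby inputs, each evaluation point either stays outside $N$ or has the form $x+h\,v(h,z,u)$. We shrink the neighbourhood so that these functions $v$ and the coefficients in (8) are uniformly bounded, together with their first two $z$-derivatives.

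Fix $n$ perturbations $B$ supported in $N$ whose Hessians at $x_0$ are linearly independent. After a further shrinking, the $n$ matrices $\dot W[B](x)$ are linearly independent, uniformly over the neighbourhood.

For each small $h$, apply Lemmas 7 and 9 in this neighbourhood. Write $\mathcal Y_i[B]=(\xi_i,\eta_i)$ for the position and momentum components. This field is $(DG_h^u)^{-1}$ times a partial sum of (8). It is therefore bounded in $C^1$, uniformly in $h$. It vanishes unless $y_i=x+hv_i$. In that case, the identity $Dy_i\,\mathcal Y_i[B]=0$ reads
$$\xi_i=-hR_i\eta_i,\qquad R_i=(I+h\,\partial_xv_i)^{-1}\partial_pv_i .$$
Since the field is Hamiltonian, $\partial_p\eta_i=-(\partial_x\xi_i)^\top=O(h)$. Consequently,
$$h^{-1}\partial_p\xi_i=-(\partial_pR_i)\eta_i+O(h).$$
At the base point, the matrices $(\partial_pR_i)\eta$ with $\eta\in\mathbb R^d$ form a space of dimension at most $d$ that does not depend on $B$.

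Sum over $i$. By consistency, the left side becomes $\dot W[B](x)+o(1)$. So $n$ uniformly independent matrices lie within $o(1)$ of a space of dimension at most $qd$. This forces $qd\ge n$, that is, $q\ge(d+1)/2$. $\square$
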